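\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}

\newcommand{\R}{\mathbb{R}}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newenvironment{proof}{\medskip\noindent{\it Proof.}}{\hfill$\square$\medskip}
\newenvironment{remark}{\medskip\noindent{\it Remark. }}{$\triangleleft$\medskip}

\begin{document}

\title{A Short Proof of the Semi-global Backstepping Lemma\\ with Quantized Feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A short, self-contained proof is given of De Persis's semi-global backstepping lemma with logarithmically quantized feedback. The lemma yields practical stabilization of uncertain single-input systems with a positive high-frequency gain and an upper subsystem which has the Uniform Lyapunov Property. Since the quantizer is monotone, it suffices to evaluate it at one point, and the analysis of the quantization error disappears. The same argument covers hysteretic and ternary controllers.
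\end{abstract}

\section{Introduction}

When a feedback loop is closed through a channel of limited capacity, the controller has only finitely many values at its disposal. A widely used way to select them is the logarithmic quantizer of \cite{EM}. It is usually treated as a sector-bounded perturbation of the identity \cite{FX}. For nonlinear continuous-time systems it has been studied in \cite{CD}, in the framework of discontinuous differential equations, and in \cite{HIT}, where hysteresis is added to prevent chattering.

In \cite[Proposition 1]{DP}, De Persis shows that the semi-global backstepping lemma of Teel and Praly \cite{TP} remains true when the high-gain feedback passes through a logarithmic quantizer with finitely many levels, however coarse. (Numbering and comparisons refer to the arXiv version of \cite{DP}.) His proof, the only one we know of, writes the control as a linear term plus an error. It bounds the error by a sector outside the deadzone, and balances it against the gain inside the deadzone. This leads to four estimates of the Lyapunov derivative, two for each relative position of the deadzone and a strip around $\zeta=0$, where $\zeta$ is the measured variable. Convergence is then deduced from a stability result for Krasowskii solutions.

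In this paper we prove the same result, under the same hypotheses, without comparing the control with a linear feedback. The Lyapunov function decreases under \emph{any} input which never has the wrong sign and has magnitude at least $M$ when $|\zeta|>\eta$, for two constants $M,\eta$ which do not depend on the quantizer. For an odd nondecreasing quantizer $\Psi$ with gain $k$, both requirements follow from the single inequality
\[
\Psi(k\eta)\ge M .
\]
We need no sector description of the differential inclusion, no error estimate in the deadzone, no upper bound on the high-frequency gain and no nonsmooth stability theorem.

The Lyapunov function is that of \cite{TP}, and the separate treatment of a strip around $\zeta=0$ comes from \cite{B,TP}. Overriding a bounded term by an input of the right sign is the classical relay argument \cite{U}, and De Persis himself uses it for his ternary controller \cite[Proposition 3]{DP}. Lemma \ref{l.relay} below is that argument, stated for arbitrary inputs. What we add is the observation that monotonicity reduces the quantized case to it.

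Section \ref{s.prel} contains the hypotheses and the lemma. The main result is proven in Section \ref{s.quant}, and Section \ref{s.tern} deals with hysteretic and ternary controllers.

\section{Preliminaries}\label{s.prel}

Consider the system
\begin{equation}\label{sys}
\begin{array}{rcl}
\dot x&=&F(x,\mu)+G(x,\mu)\zeta\\
\dot\zeta&=&q(x,\zeta,\mu)+b(x,\zeta,\mu)u ,
\end{array}
\end{equation}
where $x\in\R^{n-1}$, $\zeta,u\in\R$, and the unknown parameter $\mu$ lies in a compact set $\mathcal P$. The maps $F,G,q,b$ are continuous, and $b\ge b_0>0$.

As in \cite{TP,DP}, we assume the \emph{Uniform Lyapunov Property}. There are a number $c\ge1$ and a positive definite $C^1$ function $V$, on an open neighborhood $\mathcal A$ of the origin, such that
\[
\frac{\partial V}{\partial x}F(x,\mu)<0\qquad\mbox{whenever } 0<V(x)\le c+1,\ \mu\in\mathcal P .
\]
For $d\ge1$ let
\[
W(x,\zeta)=\frac{cV(x)}{c+1-V(x)}+\frac{d\zeta^2}{d+1-\zeta^2}
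\]
on the open set $D=\{x\in\mathcal A: V(x)<c+1\}\times\{\zeta:\zeta^2<d+1\}$. As in \cite{DP}, $W$ is taken to be proper on $D$, that is, the sets $\Omega_\alpha=\{W\le\alpha\}$ are compact. Put
\[
\ell=c^2+d^2+1,\qquad \bar\zeta=\max_{\Omega_\ell}|\zeta| .
\]
The goal is to steer $\Omega_\ell$ into $\Omega_\sigma$, for a given $\sigma>0$. Reducing $\sigma$ only strengthens this goal, so we let $\sigma<\ell$.

With $u=-v$, the derivative of $W$ along (\ref{sys}) is
\begin{equation}\label{wdot}
\dot W=a-h\,\zeta v,
\end{equation}
where
\[
a=\frac{\partial W}{\partial x}(F+G\zeta)+\frac{\partial W}{\partial\zeta}\,q,
\qquad
h=\frac{2d(d+1)}{(d+1-\zeta^2)^2}\,b\ \ge\ \frac{2d}{d+1}\,b_0\ \ge\ b_0 .
\]
The function $a$ is continuous on $D\times\mathcal P$. It is negative when $\zeta=0$ and $x\neq0$, since it is then a positive multiple of $(\partial V/\partial x)F$.

\begin{lemma}\label{l.relay}
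Under the assumptions above, there exist $\eta\in(0,\bar\zeta)$ and $M,T>0$ with the following property. Let $\mu\in\mathcal P$, and let $\varphi=(x,\zeta)$ be a locally absolutely continuous solution of (\ref{sys}) on $[0,\infty)$ with input $u=-v(t)$. Suppose that, for almost every $t$,
\begin{equation}\label{relay}
\zeta v\ge0,\qquad\mbox{and}\qquad |v|\ge M\ \mbox{ if }\ |\zeta|>\eta .
\end{equation}
If $\varphi(0)\in\Omega_\ell$, then $\varphi(t)\in\Omega_\ell$ for all $t\ge0$ and $\varphi(t)\in\Omega_\sigma$ for all $t\ge T$.
\end{lemma}

\begin{proof}
Fix $\ell'>\ell$. On the compact set $\Sigma=\{\sigma\le W\le\ell'\}\times\mathcal P$, the continuous function $a$ is negative wherever $\zeta=0$. Hence there are $\eta\in(0,\bar\zeta)$ and $\varepsilon>0$ such that $a\le-\varepsilon$ at all points of $\Sigma$ with $|\zeta|\le\eta$. Let
\[
\bar a=\max_\Sigma|a|,\qquad M=\frac{\bar a+\varepsilon}{b_0\eta},\qquad T=\frac{\ell}{\varepsilon}.
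\]
On $\Sigma$, (\ref{wdot}) and (\ref{relay}) give $\dot W\le a\le-\varepsilon$ if $|\zeta|\le\eta$, and $\dot W\le\bar a-b_0\eta M=-\varepsilon$ if $|\zeta|>\eta$. Thus
\begin{equation}\label{decr}
\frac{d}{dt}W(\varphi(t))\le-\varepsilon\qquad\mbox{for almost every $t$ with }\ \sigma\le W(\varphi(t))\le\ell' .
\end{equation}
It follows that $\varphi$ cannot leave $\Omega_\alpha$, for $\alpha\in\{\sigma,\ell\}$. Otherwise there would be an interval $[t_1,t_2]$ with $W(\varphi(t_1))\le\alpha$ and $\alpha<W(\varphi(t))<\ell'$ on $(t_1,t_2]$, and integrating (\ref{decr}) over it would give $W(\varphi(t_2))\le\alpha$. Finally, $\varphi$ reaches $\Omega_\sigma$ by time $T$, for otherwise (\ref{decr}) would give $\sigma<W(\varphi(T))\le\ell-\varepsilon T=0$.
\end{proof}

\section{Stabilization by quantized control}\label{s.quant}

Given $\delta\in(0,1)$, $u_0>0$ and $j\in\mathbb N$, let $\rho=\frac{1-\delta}{1+\delta}$ and $u_i=\rho^iu_0$. The logarithmic quantizer is the odd function defined for $r\ge0$ by
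\begin{equation}\label{psi}
\Psi(r)=
\begin{cases}
0, & 0\le r\le \frac{u_j}{1+\delta},\\[1mm]
u_i, & \frac{u_i}{1+\delta}<r\le\frac{u_i}{1-\delta},\quad 0\le i\le j,\\[1mm]
u_0, & r>\frac{u_0}{1-\delta}.
\end{cases}
\end{equation}
The intervals are adjacent, because $u_{i+1}/(1-\delta)=u_i/(1+\delta)$. In \cite{DP} the quantizer is left undefined in the third range; we return to this point after the proof. By inspection, $\Psi$ is nondecreasing and
\begin{equation}\label{lower}
\Psi(r)\ge\min\{(1-\delta)r,\ u_0\}\qquad\mbox{for } r>\frac{u_j}{1+\delta}.
\end{equation}

Let $f$ denote the right-hand side of (\ref{sys}) with $u=-\Psi(k\zeta)$, $k>0$. A \emph{Krasowskii solution} is a locally absolutely continuous curve $\varphi:[0,\infty)\to\R^n$ such that
\[
\dot\varphi(t)\in\bigcap_{s>0}\overline{\rm co}\,f(B_s(\varphi(t)))\qquad\mbox{for almost every } t,
\]
where $B_s(z)$ is the ball of radius $s$ about $z$. Such a curve solves (\ref{sys}) with an input $u=-v(t)$ satisfying
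\begin{equation}\label{kras}
\Psi(k\zeta-)\le v\le\Psi(k\zeta+)
\end{equation}
almost everywhere, the two bounds being the one-sided limits of $\Psi$. Indeed, the vectors $(F+G\zeta,\,q-bv)$ with $v$ as in (\ref{kras}) form a closed segment. By continuity of $F,G,q,b$, every convex neighborhood of this segment contains $f(B_s(x,\zeta))$ for small $s$.

The main result is the following.

\begin{proposition}\label{p.main}
Let (\ref{sys}) satisfy the assumptions of Section \ref{s.prel}, and let $\delta\in(0,1)$. There exist positive numbers $k^*,j^*,M,T$, with $M<(1+\delta)k^*\bar\zeta$, such that the following holds whenever
\[
k\ge k^*,\qquad j\ge j^*,\qquad M\le u_0\le(1+\delta)k\bar\zeta .
\]
For every $\mu\in\mathcal P$, every Krasowskii solution of (\ref{sys}) with $u=-\Psi(k\zeta)$ which starts in $\Omega_\ell$ remains in $\Omega_\ell$, and lies in $\Omega_\sigma$ for all $t\ge T$.
\end{proposition}

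\begin{proof}
Take $\eta,M,T$ from Lemma \ref{l.relay}, and set
\begin{equation}\label{const}
k^*=\frac{M}{(1-\delta)\eta},\qquad j^*=\min\{i\in\mathbb N:\ \rho^i\bar\zeta<\eta\}.
\end{equation}
Since $\eta<\bar\zeta$, we have $j^*\ge1$ and $M<(1+\delta)k^*\bar\zeta$. The point $k\eta$ lies outside the deadzone, because $u_j/(1+\delta)\le\rho^jk\bar\zeta<k\eta$. Therefore (\ref{lower}) gives
\[
\Psi(k\eta)\ge\min\{(1-\delta)k\eta,\ u_0\}\ge M .
\]
As $\Psi$ is nondecreasing, (\ref{kras}) yields $v\ge\Psi(0)=0$ for $\zeta>0$, and $v\ge\Psi(k\eta)\ge M$ for $\zeta>\eta$. As $\Psi$ is odd, the symmetric inequalities hold for $\zeta<0$. This is (\ref{relay}), and Lemma \ref{l.relay} applies.
\end{proof}

The proof is now complete. The three remarks below compare the result with \cite{DP} and are not needed for it.

\begin{remark}
In the statement of \cite[Proposition 1]{DP}, $u_0$ is chosen before the gain, whereas its proof takes $u_0=(1+\delta)k\bar\zeta$. Proposition \ref{p.main} contains both versions. With $u_0=(1+\delta)k\bar\zeta$ we have $|k\zeta|<u_0/(1-\delta)$ on the invariant set $\Omega_\ell$. The third line of (\ref{psi}) is then never used, and the closed loop is exactly that of \cite{DP}. With $u_0=M$, one value of $u_0$ serves for all $k\ge k^*$. In that version some extension of $\Psi$ is unavoidable, since $k\zeta(0)$ is unbounded in $k$.
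\end{remark}

\begin{remark}
The explicit constants of \cite{DP} are covered as well. Write
\[
a=\frac{c(c+1)}{(c+1-V)^2}\frac{\partial V}{\partial x}F+w\zeta,\qquad
w=\frac{c(c+1)}{(c+1-V)^2}\frac{\partial V}{\partial x}G+\frac{2d(d+1)}{(d+1-\zeta^2)^2}\,q ,
\]
and let $\bar w$ and $\bar b$ be the maxima of $|w|$ and $b$ on $\Omega_\ell\times\mathcal P$, with $\bar w>0$. The proof in \cite{DP} uses a number $\eta_0\le\bar\zeta$ for which $a<0$ on $\{\sigma\le W\le\ell,\ |\zeta|<\eta_0\}\times\mathcal P$, and thresholds $k_1,j_1$ with
\[
k_1=\frac{(d+1)\bar w}{d\,b_0(1-\delta)\eta_0},\qquad
\rho^{j_1}\le\frac{d^2}{(\ell+d)^2}\,\frac{b_0}{\bar b}\,\frac{\eta_0}{4}.
\]
Take $\eta=2\eta_0/3$ and $M=(1-\delta)\eta k_1$, so that $hM\ge4\bar w/3$. If $\ell'$ is close enough to $\ell$, then by compactness $a<0$ on $\Sigma\cap\{|\zeta|\le\eta\}$ and $|w|\le7\bar w/6$ on $\Sigma$. Since $a\le|w||\zeta|$, condition (\ref{relay}) gives $\dot W\le-\bar w\eta/6$ on the rest of $\Sigma$. So (\ref{decr}) holds for some $\varepsilon>0$, and Lemma \ref{l.relay} is valid with these $\eta$ and $M$. Moreover $\rho^{j_1}\bar\zeta\le\eta_0/4<\eta$, because $d^2$ and $\bar\zeta$ are both at most $\ell+d$. Hence (\ref{const}) gives $k^*=k_1$ and $j^*\le j_1$.
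\end{remark}

\begin{remark}
For $u_0=(1+\delta)k\bar\zeta$, the condition on $j$ is sharp in general, up to the case of equality. Consider $\dot x=-x$, $\dot\zeta=u$, with $V=x^2$, and let $\zeta_\sigma=\max_{\Omega_\sigma}|\zeta|$. Here $a<0$ for $x\ne0$, so any $\eta<\zeta_\sigma$ can be used in Lemma \ref{l.relay}. Thus $\rho^j\bar\zeta<\zeta_\sigma$ suffices when $k$ is large. If instead $\rho^j\bar\zeta>\zeta_\sigma$, then $(0,\rho^j\bar\zeta)$ is an equilibrium in $\Omega_\ell\setminus\Omega_\sigma$ for every $k$.
\end{remark}

\section{Hysteretic and ternary controllers}\label{s.tern}

Lemma \ref{l.relay} does not require the input to be a function of the state. It therefore applies to the two controllers with memory considered in \cite{DP}, and only their possible output values matter.

The hysteretic quantizer of \cite{HIT,DP} is symmetric about the origin. For $r\ge0$ its output is
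\[
\begin{array}{ll}
0 & \mbox{only if }\ r\le\frac{u_j}{1+\delta},\\[1mm]
u_i & \mbox{only if }\ \frac{u_i}{1+\delta}\le r\le\frac{u_i}{1-\delta},\\[1mm]
\frac{u_i}{1+\delta} & \mbox{only if }\ \frac{u_i}{(1+\delta)^2}\le r\le\frac{u_i}{1-\delta^2},
\end{array}
\]
where $0\le i\le j$, and it takes no other value. The ternary controller takes the value $v=k$ only if $\zeta\ge\eta/2$, the value $v=-k$ only if $\zeta\le-\eta/2$, and the value $v=0$ only if $|\zeta|\le\eta$.

\begin{corollary}
Let $\eta,M,T$ be as in Lemma \ref{l.relay}, and $k^*,j^*$ as in (\ref{const}). Let $u=-v$, where $v$ is produced by either
\begin{enumerate}
\item[(i)] the hysteretic quantizer with $r=k\zeta$, $k\ge k^*$, $j\ge j^*$ and $u_0=(1+\delta)k\bar\zeta$, or
\item[(ii)] the ternary controller with $k\ge M$.
\end{enumerate}
Then every closed-loop solution on $[0,\infty)$ which starts in $\Omega_\ell$ remains there, and lies in $\Omega_\sigma$ for all $t\ge T$.
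\end{corollary}

\begin{proof}
In both cases $\zeta v\ge0$. Let $|\zeta|>\eta$. In case (i), $|r|>k\eta>u_j/(1+\delta)$, so the output is not zero, and every nonzero output satisfies $|v|\ge(1-\delta)|r|\ge M$. In case (ii), $|v|=k\ge M$. Thus (\ref{relay}) holds.
\end{proof}

\section{Conclusion}

The quantized backstepping lemma depends on two properties of the input only: its sign, and its size outside a strip. For the logarithmic quantizer both follow from monotonicity and the value at one point. The same two properties account for the hysteretic and ternary controllers. The bandwidth estimates of \cite{DP} depend on the switching mechanism and have not been revisited here.

\begin{thebibliography}{9}

\bibitem{B} A.~Bacciotti. Further remarks on potentially global stabilizability. \emph{IEEE Trans.\ Automat.\ Control}, 34(6), 637--639, 1989.

\bibitem{CD} F.~Ceragioli and C.~De Persis. Discontinuous stabilization of nonlinear systems: Quantized and switching controls. \emph{Systems \& Control Letters}, 56, 461--473, 2007.

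\bibitem{DP} C.~De Persis. Robust stabilization of nonlinear systems by quantized and ternary control. arXiv:0810.0806, 2008. Journal version: \emph{Systems \& Control Letters}, 58(8), 602--608, 2009.

\bibitem{EM} N.~Elia and S.K.~Mitter. Stabilization of linear systems with limited information. \emph{IEEE Trans.\ Automat.\ Control}, 46, 1384--1400, 2001.

\bibitem{FX} M.~Fu and L.~Xie. The sector bound approach to quantized feedback control. \emph{IEEE Trans.\ Automat.\ Control}, 50(11), 1698--1711, 2005.

\bibitem{HIT} T.~Hayakawa, H.~Ishii, and K.~Tsumura. Adaptive quantized control for nonlinear uncertain systems. In \emph{Proc.\ American Control Conference}, Minneapolis, 2006.

\bibitem{TP} A.R.~Teel and L.~Praly. Tools for semiglobal stabilization by partial state and output feedback. \emph{SIAM J.\ Control Optim.}, 33(5), 1443--1488, 1995.

\bibitem{U} V.I.~Utkin. Variable structure systems with sliding modes. \emph{IEEE Trans.\ Automat.\ Control}, 22(2), 212--222, 1977.

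\end{thebibliography}
\end{document}
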